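# Betweenness Centrality Maximization Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding $k$ nodes that together lie on as many shortest paths as possible is a basic problem of network analysis. On general graphs, the known alternatives to exhaustive search treat it as a maximum coverage problem and guarantee roughly a fraction $1-1/e$ of the optimal centrality $\mathcal C^*$. We present SPLICE, an algorithm that finds a $(1-\varepsilon)$-approximation on every directed or undirected graph in time $2^{\mathrm{poly}(k/\varepsilon)}(n+|E|)\,n^{o(1)}/\mathcal C^*$. For fixed $k$ and $\varepsilon$, this is almost linear whenever $\mathcal C^*=\Omega(1)$. For general coverage problems, such an algorithm would refute the Gap Exponential Time Hypothesis. SPLICE averages each sampled path over all ways of rerouting it inside a set of nodes, and its analysis rests on a graph-independent bound for the Rademacher averages of shortest paths. We also prove that, when $k$ is unrestricted, every constant ratio above $1-1/e$ is NP-hard, even on undirected unweighted graphs with constant diameter and $\mathcal C^*=\Omega(1)$. This answers a question of Fink and Spoerhase.

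## 1 Introduction

The betweenness centrality of a set of nodes is the probability that the set intercepts a random shortest path between a random pair of nodes [10]. *Centrality maximization* asks for the most central set of at most $k$ nodes. It models, for example, the placement of $k$ monitors in a communication network [9].

The greedy algorithm achieves the ratio $1-1/e$ [9], and most later work has aimed at reaching this ratio faster. Yoshida [21], Mahmoody et al. [15] and Pellegrina [16] run the greedy algorithm on a random sample of paths. If $\mathcal C^*$ is the optimal centrality, $O(k\log n/(\varepsilon^2\mathcal C^*))$ paths give the ratio $1-1/e-\varepsilon$ [15]. Pellegrina's CentRA reduces the sample further using Rademacher averages and the VC-dimension. These methods are designed for large graphs with a small budget $k$ and with $\mathcal C^*=\Theta(1)$, as is common in real networks.

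Sharper sampling bounds act only on the term $\varepsilon$. The much larger loss of $1/e$ is usually regarded as unavoidable, because of Feige's theorem on maximum coverage [11]. That theorem concerns arbitrary set systems, however, and shortest paths are far from arbitrary. For betweenness, Fink and Spoerhase [13] proved APX-hardness and left open whether $1-1/e$ can be improved. We determine when this loss is necessary.

**Our contributions.**

- We give a $(1-\varepsilon)$-approximation algorithm for every graph (Theorem 4.7). For fixed $k$ and $\varepsilon$, its running time is within a factor $n^{o(1)}$ of the worst-case bound for the sampling algorithms above, whereas exhaustive search examines about $n^k$ sets. We assume nothing about the diameter, the VC-dimension or the uniqueness of shortest paths.
- We prove the structural facts behind the algorithm (Section 4.1). The nodes of any graph can be ordered so that a typical shortest path enters a block of consecutive nodes only a polylogarithmic number of times. After averaging over reroutings inside a block, its subsets of size at most $k$ have few distinguishable effects on such paths.
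- We prove that $1-1/e$ is the exact threshold for algorithms that are polynomial in both $n$ and $k$, unless $\mathrm P=\mathrm{NP}$ (Theorem 4.8). A superpolynomial dependence on $k$ is therefore necessary.

## 2 Related Work

We begin with sampling methods. Riondato and Kornaropoulos [17] estimate the betweenness of individual nodes from sampled paths. Riondato and Upfal [18] instead average over all shortest paths between sampled pairs, and analyze this estimator with Rademacher averages. Our estimator interpolates between these two. For sets of nodes, Pellegrina [16] gives data-dependent bounds, and Xu et al. [20] reduce the sample by not requiring accurate estimates for all sets. These works concern the cost of sampling and do not address the loss of $1/e$.

For general maximum coverage, no algorithm running in time $f(k)\,\mathrm{poly}(n)$ achieves a constant ratio above $1-1/e$, assuming the Gap Exponential Time Hypothesis [8]. Approximation schemes with such running times are known when each element lies in few sets [19], and for set systems of VC-dimension $d$, with overhead $2^{\mathrm{poly}(k,d,1/\varepsilon)}$. The latter result, by Badanidiyuru, Kleinberg and Lee [4], is the closest to ours. Together with the VC-dimension bounds of [16, 17], it covers graphs of polylogarithmic vertex diameter and undirected graphs with unique shortest paths. It does not cover general graphs: on a chain of 4-cycles the VC-dimension is already $\Theta(\log n)$, and the bound is no better than exhaustive search.

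Our pruning procedure adapts the idea of [4] of keeping the largest set among those with similar traces. Pruning the tables of a dynamic program to representative families is a standard technique [14]. Our node order comes from applying the directed low-diameter decomposition of Bernstein, Nanongkai and Wulff-Nilsen [5] recursively, as is done in embeddings of digraphs into acyclic graphs [3, 12]. The hardness proof combines the standard technique of random lifts with the cliques of twin nodes used in [13].

## 3 Preliminaries

### 3.1 Set Betweenness Centrality

Let $G=(V,E)$ be a simple directed graph with $n\ge4$ nodes and positive integer edge lengths bounded by a fixed polynomial in $n$. An undirected edge is treated as two opposite edges. We write $d(u,v)$ for the distance from $u$ to $v$, and $G[I]$ for the subgraph induced by $I\subseteq V$.

A random *hyper-edge* $h$ is generated as follows. Choose distinct nodes $s,t$ uniformly, choose a shortest path from $s$ to $t$ uniformly, and let $h$ be the sequence of its internal nodes. If there is no such path, $h$ is empty. One single-source shortest path computation generates $h$. For $S\subseteq V$ and $1\le k\le n$, define

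$$f_S(h)=\mathbf 1[S\cap h\ne\emptyset],\qquad \mathcal C(S)=\mathbb E[f_S(h)],\qquad \mathcal C^*=\max_{|S|\le k}\mathcal C(S).$$

For a sample $\mathcal H$ of $m$ independent hyper-edges, let $\mathcal C_{\mathcal H}(S)=\frac1m\sum_{h\in\mathcal H}f_S(h)$. Repeated hyper-edges count as distinct elements of $\mathcal H$.

We assume $\mathcal C^*>0$. Then some pair has an internal node on at least half of its shortest paths, so $\mathcal C^*\ge1/(2n^3)$. As usual for betweenness [7], arithmetic operations on path counts have unit cost. All numbers involved have polynomially many bits.

### 3.2 Rademacher Averages

Let $\mathcal F$ be a family of functions with values in $[0,1]$. Its *empirical Rademacher average* on points $p_1,\dots,p_r$ is

$$\mathbb E_\sigma\Big[\sup_{f\in\mathcal F}\frac1r\sum_{a=1}^r\sigma_af(p_a)\Big],$$

where $\sigma$ is uniform in $\{-1,1\}^r$. The points are *$\gamma$-shattered* if there are thresholds $\theta_a$ such that, for every $\sigma$, some $f\in\mathcal F$ has $\sigma_a(f(p_a)-\theta_a)\ge\gamma$ for all $a$. In that case the Rademacher average is at least $\gamma$. The *fat-shattering dimension* $\mathrm{fat}_\gamma(\mathcal F)$ is the largest size of a $\gamma$-shattered set. We use the following consequence of the covering bound of Alon et al.

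**Theorem 3.1 ([2]).** *Let $0<\alpha<1$. If the members of a subfamily of $\mathcal F$ are pairwise more than $\alpha$ apart in the maximum norm on $r$ given points, then their number is at most*

$$\exp\Big(O\big((1+\mathrm{fat}_{\alpha/8}(\mathcal F))\log^2(2r/\alpha)\big)\Big).$$

## 4 SPLICE: Near-Optimal Centrality Maximization

SPLICE builds a solution from the bottom up along a hierarchy of blocks of nodes. For each block it keeps a short list of subsets, such that, whatever is chosen outside the block, some listed subset is almost the best choice inside. Section 4.1 develops the bounds that keep the lists short, Section 4.2 presents the algorithm, and Section 4.3 gives the hardness result. All proofs are in the Appendix.

### 4.1 Bounding the Number of Distinguishable Sets

If $y$ is reachable from $x$, let $c_{xy}(T)$ be the fraction of shortest paths from $x$ to $y$ that contain a node of $T$. Here endpoints count, and $x=y$ is allowed. Let $\mathcal F_k$ be the family of functions $(x,y)\mapsto c_{xy}(T)$ with $|T|\le k$. Although individual paths can have VC-dimension $\Theta(\log n)$, the complexity of these averages does not grow with the graph.

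**Theorem 4.1.** *Let $N\ge1$ be an integer and $Q=(kN)^2+1$. In every graph, the empirical Rademacher average of $\mathcal F_k$ on any $r$ pairs is at most*

$$\sqrt{Q/r}+\sqrt{2\ln Q/N}.$$

*Consequently, $\mathrm{fat}_\gamma(\mathcal F_k)=O(k^2\gamma^{-6}\log^2(2k/\gamma))$ for $0<\gamma<1$.*

We apply this theorem inside a set $I\subseteq V$. A *run* of $h$ in $I$ is a maximal subpath of $h$ with all its nodes in $I$. The *skeleton* of $h$ with respect to $I$ consists of $s$, $t$, and the sequence obtained from $h$ by replacing each run with the pair $(x,y)$ of its first and last nodes. Let $c^I_{xy}$ denote $c_{xy}$ computed in $G[I]$. For $T\subseteq I$ and $S\subseteq V$, define

$$g_{I,h}(T)=1-\prod_{\text{runs }(x,y)}\big(1-c^I_{xy}(T)\big),\tag{1}$$

$$\widehat{\mathcal C}_I(S)=\frac1m\sum_{h\in\mathcal H}\Big[f_{S\setminus I}(h)+\big(1-f_{S\setminus I}(h)\big)\,g_{I,h}(S\cap I)\Big].\tag{2}$$

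Thus $\widehat{\mathcal C}_I$ keeps each sampled path outside $I$ and averages over its reroutings inside $I$. Note that $\widehat{\mathcal C}_\emptyset=\mathcal C_{\mathcal H}$.

**Lemma 4.2.** *Let $T\subseteq I\subseteq V$.*

1. *$g_{I,h}(T)$ is the conditional expectation of $f_T(h)$ given the skeleton. Each term in the sum (2) lies in $[0,1]$ and has expectation $\mathcal C(S)$.*
2. *At most $|T|$ factors in (1) differ from $1$.*
3. *Given the distances from $s$, one can compute $g_{I,h}(T)$ in time $O(\log n)$ times the size of $G[I]$. The same time suffices for all the values $g_{I,h}(\{v\})$, $v\in I$, together.*

Part 2 is the reason why the next bound depends only mildly on the number of runs.

**Lemma 4.3.** *Let $0<\eta\le1/2$, and let $h_1,\dots,h_r$ each have at most $M$ runs in $I$. Consider subsets $T\subseteq I$ of size at most $k$ whose vectors $(g_{I,h_a}(T))_{a\le r}$ are pairwise more than $\eta$ apart in the maximum norm. Their number is at most*

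$$\exp\big((k/\eta)^{O(1)}\log^2(2rM)\big).$$

It remains to find sets $I$ in which paths have few runs.

**Lemma 4.4.** *In expected time $(n+|E|)\log^{O(1)}n$ one can compute a random linear order of $V$ with the following property. Fix a shortest path $h$, a node $v$ and an integer $b\ge1$. Cut the order into consecutive blocks of $b$ nodes, the last possibly shorter. Then the expected number of runs of $h$ in the block containing $v$ is $O(\log^3n)$.*

### 4.2 SPLICE Algorithm

We first describe how a list is shortened. Let $\mathcal T$ be a family of sets, each with a vector $g(T)\in[0,1]^{\mathcal H'}$, where $\mathcal H'\subseteq\mathcal H$. Let $1/\eta$ be an integer. When $\mathcal C^*$ is small, the sample is too large for Lemma 4.3 to be useful on all coordinates at once. We therefore compare vectors on a few adaptively chosen coordinates.

> **Procedure** `prune`$(\mathcal T,J,i)$, initially called with $J=\emptyset$ and $i=1$.
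>
> 1. If $\mathcal T=\emptyset$ or $i>1/\eta$, return.
> 2. *Keep* a set $T'\in\mathcal T$ that maximizes $\|g(T')\|_1$. Let $J'=J\cup\{h:g_h(T')>\eta\}$.
> 3. Greedily choose a maximal subfamily of centers whose vectors are pairwise more than $\eta$ apart in the maximum norm on $J'$. Assign each member of $\mathcal T$ to a center within distance $\eta$.
> 4. Call `prune`$(\mathcal T',J',i+1)$ for each resulting class $\mathcal T'$.

**Lemma 4.5.** *Suppose that $\|g(T)\|_1\le B$ for all $T\in\mathcal T$. Suppose also that, on any set of at most $B/\eta^2$ coordinates, at most $K$ of the vectors can be pairwise more than $\eta$ apart, where $K\ge2$. Then* `prune` *keeps at most $K^{1/\eta}$ sets and takes time $O(|\mathcal T|Km/\eta)$. For every $T\in\mathcal T$ and every $Y\subseteq\mathcal H$ with $|Y|\le B$, some kept set $T'$ satisfies*

$$\sum_{h\in\mathcal H'\setminus Y}g_h(T')\ \ge\sum_{h\in\mathcal H'\setminus Y}g_h(T)-3\eta B.$$

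In our application, $Y$ consists of the sampled paths covered by the unknown part of the solution outside the current block.

SPLICE uses the parameters

$$L=k\lceil\log_2\log_2n\rceil,\qquad \Delta=\lceil n^{1/L}\rceil,\qquad \frac1\eta=\Big\lceil\frac{66k^2L}{\varepsilon}\Big\rceil,\qquad M=\Big\lceil\frac{c_0k^2L\log^3n}{\eta}\Big\rceil,$$

where $c_0$ is a sufficiently large constant. For $0\le\ell\le L$, the *blocks of level $\ell$* are obtained by cutting the order of Lemma 4.4 into consecutive groups of $\Delta^\ell$ nodes. They form a tree with root $V$ and singleton leaves, in which each block has at most $\Delta$ children.

> **Algorithm 1:** SPLICE$(G,k,\varepsilon)$
>
> 1. Let $q=\lceil6\ln(100n)\rceil$. Draw hyper-edges until some node has appeared in $q$ of them. Let $m_0$ be the number of draws, and set $\nu=3kq/m_0$.
> 2. Compute the random order and its blocks.
> 3. Draw a fresh sample $\mathcal H$ of size $m=\lceil3\ln(200(n+1)^{k+1})/(\eta^2\nu)\rceil$. For each block $I$, let $\mathcal H_I$ consist of the sampled hyper-edges with at most $M$ runs in $I$.
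> 4. Discard every node $v$ for which some block $I\ni v$ of positive level has $\sum_{h\in\mathcal H\setminus\mathcal H_I}g_{I,h}(\{v\})>\eta m\nu/k$.
> 5. Give each leaf $\{v\}$ the list containing only $\{v\}$, or the empty list if $v$ was discarded.
> 6. For $\ell=1,\dots,L$, each block $I$ of level $\ell$, and $j=1,\dots,k$:
>    - form all sets of size $j$ that are unions of listed sets of distinct children of $I$;
>    - apply `prune` to them, with vectors $(g_{I,h}(T))_{h\in\mathcal H_I}$;
>    - add the kept sets to the list of $I$.
> 7. Return the set in the list of the root that maximizes $\mathcal C_{\mathcal H}$, or $\emptyset$ if the list is empty.

Step 1 estimates the scale of $\mathcal C^*$, which need not be known in advance. The depth $L$ is large enough that the factor $\Delta^k$ arising in step 6 is at most $2^kn^{o(1)}$. It is also small enough that the errors of successive prunings do not force a prohibitively small $\eta$.

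**Theorem 4.6 (one replacement).** *With probability at least $0.9$, the following statements all hold.*

1. *$\mathcal C^*\le\nu\le6k\,\mathcal C^*$ and $m_0\le3kq/\mathcal C^*$.*
2. *$|\widehat{\mathcal C}_I(S)-\mathcal C(S)|\le\eta\nu$ whenever $|S|\le k$ and $I$ is a block or is empty.*
3. *No node of a fixed optimal set is discarded.*
4. *Let $T$ be a set formed at a block $I$ in step 6, and let $W\subseteq V\setminus I$ satisfy $|T|+|W|\le k$. Then the list of $I$ contains a set $T'$ with $|T'|=|T|$ and $\mathcal C(T'\cup W)\ge\mathcal C(T\cup W)-9\eta\nu$.*

Applying these replacements level by level gives our main result.

**Theorem 4.7.** *Let $0<\varepsilon\le1/2$. With probability at least $3/4$, SPLICE returns a set $S$ with $|S|\le k$ and*

$$\mathcal C(S)\ge(1-\varepsilon)\,\mathcal C^*,$$

*and does so in time*

$$2^{(k/\varepsilon)^{O(1)}}\cdot\frac{(n+|E|)\,n^{o(1)}}{\mathcal C^*}.$$

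*The $o(1)$ term does not depend on $k$ or $\varepsilon$.*

Since $1/\mathcal C^*\le2n^3$, the time is $2^{\mathrm{poly}(k/\varepsilon)}n^{O(1)}$ on every graph. When $\mathcal C^*=\Omega(1)$, it remains almost linear even if $k/\varepsilon$ grows as a sufficiently small power of $\log n$. The proof uses the distribution of $(s,t)$ only to draw samples, so Theorem 4.7 also holds for any traffic distribution from which pairs can be drawn in linear time.

### 4.3 Hardness of Approximation

**Theorem 4.8.** *For every $\varepsilon>0$ there are constants $c,b'>0$ such that it is NP-hard to approximate betweenness centrality maximization within $1-1/e+\varepsilon$, even on connected, undirected, unweighted graphs with diameter at most $b'$ and $\mathcal C^*\ge c$. This holds whether or not the endpoints of a path count as lying on it.*

The greedy ratio is therefore optimal among polynomial-time algorithms, unless $\mathrm P=\mathrm{NP}$. Since the reduction has polynomial size, the dependence on $k$ in Theorem 4.7 cannot be lowered to $2^{k^{o(1)}}$ for a fixed $\varepsilon<1/e$, unless the randomized Exponential Time Hypothesis fails.

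## 5 Conclusions

For betweenness, the ratio $1-1/e$ is the limit of polynomial time when the budget is unrestricted. For every fixed budget it can be replaced by $1-\varepsilon$, at almost the same asymptotic cost as sampling followed by greedy selection. The gain comes from a property that the hyper-edge abstraction omits: a piece of a random shortest path can be resampled given its two ends.

These results are theoretical. The polynomial in the exponent of Theorem 4.7 has high degree, and we do not claim that SPLICE is practical as stated. It would be interesting to know whether a dependence of $2^{O(k)}$ is possible for fixed $\varepsilon$, and how short the lists are on real networks.

## A Appendix

### A.1 Proofs of Section 4.1

We repeatedly use the following *splicing property*. In a shortest path, a subpath from $x$ to $y$ can be replaced by any other shortest path from $x$ to $y$. The result is a shortest walk, and it is a path because lengths are positive.

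**Proof of Theorem 4.1.** Let $(x_a,y_a)$, $a\le r$, be the pairs, and let $\mathsf R$ be the Rademacher average. Draw an $N\times r$ matrix $\sigma$ of independent uniform signs. For each row $j$, let $T_j$ maximize $\sum_a\sigma_{ja}c_{x_ay_a}(T)$ over $|T|\le k$. Then

$$Nr\,\mathsf R=\mathbb E\sum_{a=1}^r\sum_{j=1}^N\sigma_{ja}\,c_{x_ay_a}(T_j).\tag{3}$$

Fix $\sigma$ and let $A=\bigcup_jT_j$, so that $|A|\le kN$. Consider a uniform shortest path from $x_a$ to $y_a$. If it avoids $A$, it meets no $T_j$. Otherwise, let $u$ and $w$ be its first and last nodes in $A$, and condition on the prefix ending at $u$ and the suffix starting at $w$. By splicing, the part from $u$ to $w$ is a uniform shortest path. The whole path meets $T_j$ exactly when this part does.

Hence $(c_{x_ay_a}(T_j))_{j\le N}$ is a convex combination of the zero vector and the vectors $(c_{uw}(T_j))_{j\le N}$ with $u,w\in A$. List these vectors as $z_1,\dots,z_Q\in[0,1]^N$, with repetitions if necessary. The list does not depend on $a$.

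A linear function on a convex hull is maximized at one of the generating points. So there is a map $\phi:[r]\to[Q]$ for which the double sum in (3) is at most

$$\sum_a\sum_j\sigma_{ja}\,z_{\phi(a)}(j)\ \le\ \sum_{i=1}^Q\sum_{j=1}^N\Big|\sum_{a\in\phi^{-1}(i)}\sigma_{ja}\Big|\ =:F_\phi(\sigma).$$

Now fix $\phi$ and let $\sigma$ be random. By the Cauchy–Schwarz inequality,

$$\mathbb EF_\phi\le N\sum_i\sqrt{|\phi^{-1}(i)|}\le N\sqrt{Qr}.$$

Changing one of the $Nr$ signs changes $F_\phi$ by at most $2$. The bounded differences inequality [6] therefore gives $\mathbb E\exp(\lambda(F_\phi-\mathbb EF_\phi))\le\exp(\lambda^2Nr/2)$ for all $\lambda$. The maximal inequality for sub-Gaussian variables, applied to the $Q^r$ maps, yields

$$Nr\,\mathsf R\le\mathbb E\max_\phi F_\phi\le N\sqrt{Qr}+r\sqrt{2N\ln Q}.$$

This is the first claim. For the second, choose $N=O(\gamma^{-2}\log(2k/\gamma))$ so that $\sqrt{2\ln Q/N}\le\gamma/2$. If $r$ pairs are $\gamma$-shattered, then $\mathsf R\ge\gamma$, and hence $r\le4Q/\gamma^2$. ∎

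**Proof of Lemma 4.2.** A run from $x$ to $y$ is a shortest path of $G$ contained in $I$. The shortest paths from $x$ to $y$ in $G[I]$ are therefore exactly the shortest paths of $G$ between these nodes that stay in $I$.

By splicing, the paths with a given skeleton are obtained by choosing one such path for each run, in all possible ways. Given the skeleton, the runs are thus independent and uniform, so $g_{I,h}(T)$ is the conditional expectation of $f_T(h)$. The skeleton determines $f_{S\setminus I}(h)$. Each term in (2) is consequently the conditional expectation of $f_S(h)$, which proves part 1.

A node $v$ on a possible replacement of the run $(x,y)$ satisfies $d(s,x)\le d(s,v)\le d(s,y)$. These ranges are disjoint for different runs. Each node can therefore affect at most one factor, which proves part 2.

For part 3, call an edge $(u,v)$ tight if its length is $d(s,v)-d(s,u)$. The replacements of $(x,y)$ are the paths of tight edges from $x$ to $y$ in $G[I]$. Sort $I$ by distance from $s$ and treat each run within its own range. One forward pass counts all its replacements, and those avoiding $T$. An additional backward pass gives the number through each node. Since the ranges are disjoint, all passes together take linear time. ∎

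**Proof of Lemma 4.3.** Suppose that $|g_{I,h_a}(T)-g_{I,h_a}(T')|>\eta$. By Lemma 4.2, the two products in (1) differ in at most $2k$ factors. All factors lie in $[0,1]$, so some run $(x,y)$ of $h_a$ has

$$|c^I_{xy}(T)-c^I_{xy}(T')|>\eta/(2k).$$

The sets under consideration thus give functions in the family $\mathcal F_k$ of $G[I]$ that are pairwise more than $\eta/(2k)$ apart on at most $rM$ pairs. Apply Theorems 3.1 and 4.1. ∎

The next proof uses a directed low-diameter decomposition.

**Theorem A.1 ([5]).** *Given a directed graph with $n$ nodes, nonnegative integer lengths and an integer $D\ge1$, one can compute in expected time $(n+|E|)\log^{O(1)}n$ a random set of edges with two properties. After its removal, any two nodes in the same strongly connected component are at distance at most $D$, in both directions, in the input graph. An edge of length $w$ is removed with probability $O(w\log^2n/D+n^{-10})$.*

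**Proof of Lemma 4.4.** Let $D_0=n^{O(1)}$ be a power of two that bounds all finite distances, and let $D_i=D_0/2^i$. We construct successively finer ordered partitions $\mathcal P_i$ of $V$. The partition $\mathcal P_0$ lists the strongly connected components of $G$ in topological order.

In round $i\ge1$, apply Theorem A.1 with parameter $D_i$ to the graph on $V$ formed by the edges inside parts of $\mathcal P_{i-1}$. Let $E_i$ be the removed set. Replace each part by the resulting strongly connected components within it, in topological order. In the last round, where $D_i=1/2$, remove all edges instead. The probability bound then holds trivially.

After $O(\log n)$ rounds all parts are singletons, which defines the order. The construction has two properties.

- Two nodes in one part of $\mathcal P_i$ are at distance at most $D_i$ in $G$.
- An edge that points backward in the final order belongs to some $E_i$ and lies inside one part of $\mathcal P_{i-1}$.

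Let $I$ be the block containing $v$. Between two consecutive runs in $I$, the path $h$ crosses one of the two boundaries of $I$ by a backward edge. It suffices to bound, for each $i$, the expected number of edges of $h$ in $E_i$ that lie in a part of $\mathcal P_{i-1}$ straddling a boundary of $I$.

Condition on $\mathcal P_{i-1}$. This fixes the interval of positions occupied by each part. Let $X$ be the part containing $v$. The right boundary of $I$ is either straddled by $X$, or is the first block boundary at or after the right end of $X$. The symmetric statement holds on the left. So the relevant parts are among at most three parts determined by $\mathcal P_{i-1}$.

The subpath of $h$ between its first and last nodes in one such part has length at most $D_{i-1}=2D_i$, because it is a shortest path. By Theorem A.1, the expected number of its edges in $E_i$ is $O(\log^2n)$. Summing over the three parts and all rounds proves the lemma. ∎

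### A.2 Proofs of Section 4.2

**Proof of Lemma 4.5.** Each call adds at most $B/\eta$ coordinates to $J$, so $|J'|\le B/\eta^2$ throughout. Each call therefore creates at most $K$ classes, and at most $\sum_{i<1/\eta}K^i\le K^{1/\eta}$ sets are kept. At each depth, every vector is compared with at most $K$ centers. This gives the time bound.

Fix $T$ and $Y$, and follow the calls whose family contains $T$. Let $T_1,\dots,T_{1/\eta}$ be the sets they keep. Let $\emptyset=J_0\subseteq J_1\subseteq\dots\subseteq J_{1/\eta}$ be the successive coordinate sets. The differences $J_i\setminus J_{i-1}$ are disjoint, so some $i$ has $|Y\cap(J_i\setminus J_{i-1})|\le\eta B$.

For this $i$, the difference $g_h(T_i)-g_h(T)$ is at most:

- $2\eta$ on $J_{i-1}$, because the two sets were assigned to the same center;
- $1$ on $J_i\setminus J_{i-1}$;
- $\eta$ outside $J_i$, by the definition of $J_i$.

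Its sum over $Y\cap\mathcal H'$ is thus at most $2\eta|Y|+\eta B\le3\eta B$. Its sum over $\mathcal H'$ is nonnegative, by the choice of $T_i$. Subtracting proves the claim with $T'=T_i$. ∎

**Proof of Theorem 4.6.** *Statement 1.* Let $\beta=\max_v\mathcal C(\{v\})$, so that $\beta\le\mathcal C^*\le k\beta$. By Chernoff bounds, the probability that some node appears $q$ times in the first $\lfloor q/(2\beta)\rfloor$ draws is at most $ne^{-q/6}\le0.01$. The probability that a fixed most central node appears fewer than $q$ times in $\lceil2q/\beta\rceil$ draws is at most $e^{-q/4}\le0.01$. Outside these events,

$$q/(2\beta)\le m_0\le3q/\beta,\qquad\text{so}\qquad k\beta\le\nu\le6k\beta.$$

This implies statement 1. From now on we condition on such an outcome of step 1.

*Statement 2.* Fix the order, which is independent of $\mathcal H$. By Lemma 4.2, $\widehat{\mathcal C}_I(S)$ is an average of independent variables in $[0,1]$ with mean $\mathcal C(S)\le\nu$. By Bernstein's inequality, it deviates from its mean by more than $\eta\nu$ with probability at most $2\exp(-m\eta^2\nu/3)$. There are at most $(n+1)^k$ sets $S$. The blocks form a laminar family, so there are at most $2n$ distinct sets $I$, including $\emptyset$. By the choice of $m$, statement 2 fails with probability at most $0.02$.

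*Statement 3.* Fix a node $v$ and a level, and let $I$ be the block of that level containing $v$. The skeleton determines the number of runs. Lemma 4.2, followed by Lemma 4.4 and Markov's inequality for each fixed $h$, gives

$$\mathbb E\sum_{h\in\mathcal H\setminus\mathcal H_I}g_{I,h}(\{v\})=m\Pr(v\in h\text{ and }h\text{ has more than }M\text{ runs in }I)\le m\nu\,\frac{O(\log^3n)}{M}.$$

The sum exceeds $\eta m\nu/k$ with probability $O(k\log^3n/(\eta M))$. Take a union bound over the at most $k$ optimal nodes and the $L$ levels. For large $c_0$, statement 3 fails with probability at most $0.05$.

*Statement 4.* We deduce it from statements 1 and 2. Put $B=2m\nu$. Every set $T$ formed at $I$ satisfies

$$\sum_{h\in\mathcal H_I}g_{I,h}(T)\le m\,\widehat{\mathcal C}_I(T)\le B.$$

The set $Y$ of sampled hyper-edges that meet $W$ has size $m\,\widehat{\mathcal C}_\emptyset(W)\le B$. Let $T'$ be the set given by Lemma 4.5. It has the same size as $T$, since each size is pruned separately.

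No node of $T$ was discarded, and $g_{I,h}(T)\le\sum_{v\in T}g_{I,h}(\{v\})$ by Lemma 4.2. Hence $\sum_{h\in\mathcal H\setminus\mathcal H_I}g_{I,h}(T)\le\eta m\nu$. It follows that

$$\begin{aligned}
m\,\widehat{\mathcal C}_I(T\cup W)&\le|Y|+\sum_{h\in\mathcal H_I\setminus Y}g_{I,h}(T)+\eta m\nu\\
&\le|Y|+\sum_{h\in\mathcal H_I\setminus Y}g_{I,h}(T')+7\eta m\nu\\
&\le m\,\widehat{\mathcal C}_I(T'\cup W)+7\eta m\nu.
\end{aligned}$$

Two applications of statement 2 give statement 4. The total failure probability is at most $0.09$. ∎

**Proof of Theorem 4.7.** Assume the statements of Theorem 4.6.

*Approximation.* Start with the fixed optimal set as $S$. We modify it level by level, preserving its size, so that after level $\ell$ its intersection with each block of that level is either empty or listed. This holds at level $0$ by statement 3.

Suppose it holds at level $\ell-1$. For a block $I$ of level $\ell$ that meets $S$, the set $T=S\cap I$ is formed in step 6. Replace it with the set $T'$ of statement 4, taking $W=S\setminus I$. This leaves the other blocks unchanged, so we can treat in turn the at most $k$ blocks that meet $S$.

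After level $L$, the set is in the list of the root and has lost at most $9kL\eta\nu$ in centrality. The selection in step 7 loses at most $2\eta\nu$ more, by statement 2. The total loss is at most

$$11kL\eta\nu\le66k^2L\eta\,\mathcal C^*\le\varepsilon\,\mathcal C^*.$$

*Running time.* We have $B=2m\nu=O(k\eta^{-2}\log n)$, independently of $\mathcal C^*$. Lemma 4.3 shows that the hypothesis of Lemma 4.5 holds with

$$K=\exp\big((k/\eta)^{O(1)}\log^2(2BM/\eta^2)\big)=\exp\big((\varepsilon^{-1}k\log_2\log_2n)^{O(1)}\big).$$

Each list has at most $kK^{1/\eta}$ members. Each block therefore forms at most $Z=(1+\Delta kK^{1/\eta})^k$ sets.

By the choice of $L$, we have $\Delta^k\le2^kn^{1/\log_2\log_2n}$. The inequality $xy\le x^2+y^2$ separates the two factors in the exponent of $K^{k/\eta}$:

$$K^{k/\eta}\le2^{(k/\varepsilon)^{O(1)}}\cdot2^{(\log\log n)^{O(1)}}.$$

Thus both $Z$ and $K$ are at most $2^{(k/\varepsilon)^{O(1)}}n^{o(1)}$.

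The subgraphs induced by the blocks of one level have total size at most $n+|E|$. By Lemmas 4.2 and 4.5, steps 4 to 7 take time

$$LZKm\,(n+|E|)\cdot(k\eta^{-1}\log n)^{O(1)}.$$

Sampling takes time $O((m_0+m)(n+|E|)\log n)$, and $m_0+m=O(k\eta^{-2}\log n/\mathcal C^*)$. Finally, step 2 takes at most ten times its expected time with probability at least $0.9$. All the claims hold together with probability at least $0.8$. ∎

### A.3 Proofs of Section 4.3

We use Feige's theorem in the following form. The bounds $b$ and $D$ hold because his reduction starts from formulas with five occurrences per variable and, for fixed $\varepsilon$, uses a constant number of provers and repetitions and partition systems of constant size.

**Theorem A.2 ([11], Theorem 5.3 and its proof).** *For every $\varepsilon>0$ there are constants $b,D$ for which the following problem is NP-hard. The input is an integer $k_0$ and a hypergraph $(U,\mathcal E)$, possibly with repeated edges, whose edges are nonempty and have size at most $b$, and whose degrees are at most $D$. The task is to distinguish two cases:*

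- *(Yes) Some $k_0$ nodes meet all edges.*
- *(No) Any $k_0$ nodes meet at most a fraction $1-1/e+\varepsilon$ of the edges.*

**Proof of Theorem 4.8.** Fix a small $\varepsilon>0$ and an instance of Theorem A.2. By adding private nodes, we may assume that each edge is a tuple of exactly $b\ge2$ distinct nodes. This does not change the optimum. We may also assume $k_0D\ge|\mathcal E|$, since otherwise the answer is No.

*Lifting the hypergraph.* Let $p=\lceil b/\varepsilon^2\rceil$. Let $Q$ and then $A$ be large integer constants, chosen below. The *core nodes* are the elements of $U\times[Q]$. Each edge of $\mathcal E$ has $pQ$ *lifts*, so the number of lifts is $\Lambda=pQ|\mathcal E|$. Create $R=\lceil A\sqrt\Lambda\rceil$ source terminals and $R$ target terminals.

A lift $\lambda$ of $(u_1,\dots,u_b)$ chooses $z_1,\dots,z_b\in[Q]$, a source $s_\lambda$ and a target $t_\lambda$, all independently and uniformly. Its *core path* is $P_\lambda=((u_1,z_1),\dots,(u_b,z_b))$.

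Call two lifts, possibly equal, *near* if their original edges contain nodes at distance at most $b$ in the hypergraph. Each lift is near at most $\Gamma$ lifts, where $\Gamma$ depends only on $b,D,p,Q$. We call $\lambda$ *spoiled* in any of three cases.

1. For some $Z_1,\dots,Z_b\subseteq[Q]$, the fraction of lifts of the same edge that have $z_i\in Z_i$ for some $i$ exceeds $1-\prod_i(1-|Z_i|/Q)+\varepsilon$.
2. It lies on a cycle of length at most $2b$ in the incidence graph of lifts and core nodes.
3. There are lifts $\lambda',\lambda''$, near each other and not both equal to $\lambda$, with $s_{\lambda'}=s_\lambda$ and $t_{\lambda''}=t_\lambda$.

By Hoeffding's inequality, case 1 has probability at most $2^{bQ}e^{-2\varepsilon^2pQ}\le e^{-Q}$.

For case 2, consider cycles through $\lambda$ with $j$ lifts, where $2\le j\le b$. There are at most $b(bDpQ)^{j-1}$ choices of the lifts and of the original nodes that consecutive lifts share. Each choice requires $j$ equalities between disjoint pairs of independent variables, which hold with probability $Q^{-j}$. Case 2 thus has probability at most $b^2(bDp)^b/Q$. Choose $Q$ so that each of the first two cases has probability at most $\varepsilon/4$.

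In case 3, the expected number of witnessing pairs is at most $2\Gamma/R+\Lambda\Gamma/R^2\le3\Gamma/A$. Choose $A$ so that this is at most $\varepsilon/2$.

Let $X$ be the number of lifts in case 1, plus the number in case 2, plus the number of triples $(\lambda,\lambda',\lambda'')$ in case 3. Then $\mathbb EX\le\varepsilon\Lambda$. Moreover, $X$ is a sum of polynomially many indicators, each depending on a constant number of variables with polynomial range. The method of conditional expectations therefore finds an outcome with $X\le\varepsilon\Lambda$ in deterministic polynomial time. Fix this outcome. At most $\varepsilon\Lambda$ lifts are spoiled.

*The graph.* For each unspoiled lift $\lambda$, take the undirected path $P_\lambda$. Join its first node to $s_\lambda$ and its last node to $t_\lambda$ by two new paths of length $b$, called *connectors*. We call the resulting path of length $3b-1$ the *route* of $\lambda$. By case 3, different routes join different pairs of terminals. Delete the core nodes that lie on no route.

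Join each pair of distinct terminals that has no route by $N_1$ new, internally disjoint paths of length $2b-1$, called *bypasses*. The integer $N_1$ is chosen below.

A path between two terminals with no terminal inside it is either a bypass or has length at least $2b$. A path between terminals that passes through a third one thus has length at least $4b-2>3b-1$. In particular, for a pair with bypasses, the shortest paths are exactly those bypasses.

We claim that each route is the unique shortest path between its terminals. Any path of length at most $3b-1$ from $s_\lambda$ to $t_\lambda$ consists of a connector of some $\lambda'$, a path $P$ of at most $b-1$ edges in the core, and a connector of some $\lambda''$. The lifts $\lambda',\lambda''$ are near, so both equal $\lambda$ by case 3. If $P\ne P_\lambda$, some subpath of $P$ joins two distinct nodes of $P_\lambda$ using no edge of $P_\lambda$. These two nodes are then joined in the incidence graph by a path of length at most $2(b-1)$ that avoids $\lambda$. Adding $\lambda$ closes a cycle as in case 2, a contradiction.

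Finally, replace each terminal by a clique of $N_2$ twins, each adjacent to all the former neighbors of the terminal. Call the resulting graph $G$. A path in $G$ projects to a walk of no greater length, so the shortest paths between twins of distinct terminals are those just described. The graph $G$ is connected and has diameter at most $7b$. Set $k=k_0Q$.

*The centrality of a set.* Let $n_0$ be the number of nodes that are not twins, so that $n=2RN_2+n_0$. For $S\subseteq V$, let $\varphi(S)$ be the number of routes with an internal node in $S$, divided by $\Lambda$. Put $\rho=2N_2^2\Lambda/(n(n-1))$. If $N_2\ge n_0$, then $\rho\ge1/(18A^2)$.

Let $|S|\le k$. Pairs joined by routes contribute exactly $\rho\,\varphi(S)$ to $\mathcal C(S)$. Pairs joined by bypasses contribute at most $k/N_1$, and pairs within a clique contribute nothing. The remaining pairs have probability at most $2n_0/n$. Counting endpoints adds at most $2k/n$. We can therefore choose $N_1$ and then $N_2$, both of polynomial size, so that under either convention

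$$\rho\,\varphi(S)\le\mathcal C(S)\le\rho\,(\varphi(S)+\varepsilon).\tag{4}$$

Since $k\ge\Lambda/(pD)$, picking one node on each of up to $k$ routes shows that $\mathcal C^*\ge\rho\min\{1-\varepsilon,1/(pD)\}$. This is at least a positive constant.

*The two cases.* In the Yes case, take all remaining copies of the $k_0$ nodes that meet every edge. They meet every route, so $\mathcal C^*\ge(1-\varepsilon)\rho$.

In the No case, let $|S|\le k$. A connector node lies on only one route and can be replaced by a core node of that route. To bound $\varphi(S)$, we may thus assume $S\subseteq U\times[Q]$. Let $x_u$ be the fraction of the $Q$ copies of $u$ that are in $S$, so that $\sum_ux_u\le k_0$. Case 1 does not occur for any edge with an unspoiled lift. Hence

$$\varphi(S)\le\varepsilon+\Phi(x),\qquad\text{where}\quad\Phi(x)=\frac1{|\mathcal E|}\sum_{a\in\mathcal E}\Big(1-\prod_{u\in a}(1-x_u)\Big).$$

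The function $\Phi$ is nondecreasing, and it is convex along any line that increases one coordinate and decreases another at the same rate. As in pipage rounding [1], move along such lines, without decreasing $\Phi$, until at most one coordinate is fractional. Then round that coordinate up. This gives a set of at most $k_0$ nodes that meets at least a fraction $\Phi(x)$ of the edges, so $\Phi(x)\le1-1/e+\varepsilon$. By (4), $\mathcal C^*\le(1-1/e+3\varepsilon)\rho$.

The centrality of a given set can be computed in polynomial time. Any approximation ratio above $(1-1/e+3\varepsilon)/(1-\varepsilon)$ would therefore distinguish the two cases. Since $\varepsilon$ is arbitrarily small, the theorem follows. ∎
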